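# On the existence of encoders for moment-based domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for moment-based domain adaptation presuppose an encoder from $\mathbb R^M$ to $[0,1]^N$ under which source and target have similar moments, nearly maximal entropy and bounded log-densities. We ask whether such an encoder exists. If $M\ge 2N$, a single $C^\infty$ encoder maps any finitely many Schwartz densities exactly to the uniform density. If $M<2N$, no $C^2$ encoder gives both $\mathcal N(0,I)$ and $\mathcal N(0,2I)$ bounded latent log-densities. More generally, features with smoothness exponents $\beta_1,\dots,\beta_N\in[1,2]$ are always attainable if and only if $\beta_1+\dots+\beta_N\le M$. The main tool is a smooth purification theorem, which replaces a noisy encoder by a submersion without changing finitely many output distributions.

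## 1 Motivation

A moment-based adaptation algorithm trains an encoder $g:\Omega\to[0,1]^N$ on an open set $\Omega\subseteq\mathbb R^M$, together with a classifier $f$ on the latent cube. The encoder turns the source and target densities $p,q$ into latent densities $\tilde p,\tilde q$, whose moments the algorithm aligns [17]. Zellinger, Moser and Saminger-Platz [18] justify this by a bound of the form

$$
\text{target risk}\ \le\ \text{source risk}+\sqrt{2C}\,\|\boldsymbol\mu_{\tilde p}-\boldsymbol\mu_{\tilde q}\|_1+\sqrt{8\epsilon}+\lambda^*. \tag{1}
$$

Here $\boldsymbol\mu$ collects marginal moments up to order $m$, the number $\epsilon$ bounds the distance to maximal entropy, and $\lambda^*$ is the least joint risk of a latent classifier. The bound is proved for smooth latent densities with bounded logarithms and close moments.

These are conditions on the output of the encoder. In [18, Section 7] it is assumed that some smooth $g$ produces such an output. For a single density this would be unproblematic, but here one map has to serve two densities without being told which of them generated its input. We therefore ask: *does the assumed encoder exist, and how smooth can it be?*

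The answer depends on a count of dimensions. If $M\ge2N$, there is a $C^\infty$ encoder for which the moment term and the entropy term of (1) both vanish, for all $m$ at once and for any finite number of domains. If $M<2N$, the assumption fails for every encoder considered in [18], already for two Gaussians, whatever $m$ and $\epsilon$ are. Both facts are instances of one rule: a feature with smoothness exponent $\beta\in[1,2]$ uses up $\beta$ input dimensions.

Sections 2 to 4 contain earlier work, notation and the problem. Section 5 presents the three ingredients of the solution, and Section 6 the main results. Section 7 returns to (1) and takes labels into account. The proofs are collected in Section 8.

## 2 Related Work

The bound (1) builds on Ben-David et al. [2]. Johansson et al. [7] and Zhao et al. [19] show that aligned representations can have a large $\lambda^*$. De Lara et al. [3] study the set of measurable maps that equalize two distributions and prove that it is usually not convex.

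For measurable encoders, existence is classical. Repeated halving with Lyapunov's convexity theorem [9] makes finitely many densities uniform simultaneously. Dvoretzky, Wald and Wolfowitz [5] replace randomized rules with finitely many values by deterministic ones. For general outputs, Torgersen [15] and Shen et al. [14] show that a Markov kernel between two finite families can be replaced by a measurable map if the input family is jointly atomless; see Wang and Zhang [16, Proposition 1]. These results give no continuity, and they impose no relation between $M$ and $N$.

Smooth maps are available for one density, by the constructions of Rosenblatt [13] and Moser [11]; see [1] for explicit examples. For several densities, the closest smooth result we know is due to Lazarev and Lieb [8]. They find a smooth phase $g$ with $\int p_i\,e^{\mathrm i g}=0$ for finitely many given $p_i$. This prescribes one Fourier coefficient of each output, whereas Theorem 1 below prescribes the entire output distributions.

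Our proofs use several known ideas. Fast winding produces approximate equidistribution, as in Poincaré's method of arbitrary functions [6]. Thin tubes are a standard source of submersions of open manifolds [12]. Errors are removed by writing them as divergences, as in [11], and by an implicit function argument, as in [8]. The smooth maps onto the cube and the simplex are the moment maps of Archimedes and Duistermaat–Heckman [4], where the dimension $2N$ is familiar. To our knowledge, Theorems 1 to 4 are new, apart from these classical cases of Theorem 2.

## 3 Notations and Preliminaries

Throughout, $M\ge2$ and $1\le N\le M$. Smooth means $C^\infty$, and a closed manifold is compact and has no boundary. For an integrable function $p$, we write $g_\#p$ for the image of $p\,dx$ under $g$, and also for the density of this image.

### 3.1 Encoders

The encoders of [18] form the class

$$
\mathcal G=\{g\in C^r(\Omega,[0,1]^N)\mid r\ge M-N+1,\ \operatorname{rank}Dg=N\text{ a.e.}\}.
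$$

We also use a finer scale. The class $\Lambda^1$ consists of the locally Lipschitz functions. For $1<\beta\le2$, the class $\Lambda^\beta$ consists of the differentiable functions whose gradient is locally Hölder with exponent $\beta-1$. In particular $C^2\subset\Lambda^2$.

### 3.2 Smooth High-Entropy Densities

Let $h$ denote differential entropy, and let $h_m(\tilde p)$ be the largest entropy compatible with the marginal moments of $\tilde p$ up to order $m\ge 2$. The class $\mathcal H_{m,\epsilon}$ of [18] is defined by

$$
h_m(\tilde p)-h(\tilde p)\le\epsilon,\qquad \|\log\tilde p\|_\infty\le\tfrac{3m-6}{2},\qquad \|\partial^m\log\tilde p_i\|_{L^2}\le5^{m-4}
$$

for all marginals $\tilde p_i$. The uniform density lies in $\mathcal H_{m,0}$ for every $m$.

### 3.3 Input Densities

**Definition 1.** A finite family of integrable functions on $\Omega$ is *tame* if some diffeomorphism from $\Omega$ onto a bounded open subset of $\mathbb R^M$ maps each of them to a function whose extension by zero is smooth on $\mathbb R^M$.

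Schwartz functions on $\mathbb R^M$, such as Gaussian mixtures, are tame: apply $\arctan$ to each coordinate. Functions on $(0,1)^M$ that are smooth up to the boundary, such as truncated normal densities, are also tame, because the coordinatewise logit turns them into Schwartz functions. Adding members of $C_c^\infty(\Omega)$ keeps a family tame.

**Definition 2.** Let $p,q$ be continuous positive densities on $\Omega$. We say that $q$ *has heavier tails* than $p$ if $\{q\le Ap\}$ is compact for every $A>0$.

This holds for two Gaussians whenever $\Sigma_q-\Sigma_p$ is positive definite, for instance when the target is the source plus independent Gaussian noise.

## 4 Formal Problem Statement

**Definition 3.** An encoder $g$ is *admissible* for densities $p_1,\dots,p_K$ if every $g_\#p_i$ has a density with essentially bounded logarithm. It is *perfect* if every $g_\#p_i$ is the uniform density.

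Admissibility is necessary for the latent densities to lie in any class $\mathcal H_{m,\epsilon}$, and it requires no alignment at all. A perfect encoder satisfies the hypotheses of (1) for every $m$, with $\epsilon=0$ and equal moments. Our goal is to determine the dimensions and degrees of smoothness for which these encoders exist. We prove non-existence for the weak notion and existence for the strong one.

## 5 Approach by Factorization through a Closed Manifold

We first identify an obstruction. We then construct encoders as compositions $\Omega\to X\to[0,1]^N$, where $X$ is a closed manifold. The first map does the alignment, and the second does not depend on the data.

### 5.1 An Obstruction at the Vertices

**Lemma 1.** *Let $q$ have heavier tails than $p$, and let $g$ be continuous and admissible for $p,q$. Then $g$ attains every point of $[0,1]^N$. If $g_i\in\Lambda^{\beta_i}$ with $\beta_i\in[1,2]$ for all $i$, then $\sum_i\beta_i\le M$. If $g\in C^1$, then $M>N$.*

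At a preimage of a vertex all features are extremal. Smooth features are flat there, so too much mass piles up in the corner.

### 5.2 From Noisy Encoders to Submersions

**Theorem 1.** *Let $X$ be a closed connected manifold with $\dim X\le M$ and a smooth positive probability measure $\nu$. Let $p_1,\dots,p_K$ be a tame family of possibly signed functions. Let $\kappa$ be a Markov kernel from $\Omega$ to $X$ with $\kappa(x,\cdot)\ge\tau\nu$ for some $\tau>0$ and all $x$. Suppose that*

$$
\int_\Omega p_i(x)\,\kappa(x,\cdot)\,dx=T_i\,\nu\qquad\text{with }T_i\in C^\infty(X).
$$

*Then there is a smooth submersion $G:\Omega\to X$ with $G_\#p_i=T_i\nu$ for all $i$.*

The choice $\kappa(x,\cdot)=\nu$ shows that any tame family of probability densities can be mapped simultaneously to $\nu$. No spare dimension is needed: for $\dim X=M$, the map $G$ is a local diffeomorphism.

The existence of some kernel is necessary, since a map is a kernel. The bound $\kappa\ge\tau\nu$ cannot be dropped, since a continuous map cannot disconnect a compact connected support. Finiteness cannot be dropped either: the family of all $\mathcal N(\theta,I)$ is complete, so a statistic whose law does not depend on $\theta$ is constant almost everywhere.

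### 5.3 From Closed Manifolds to the Cube

**Theorem 2.** *Let $\beta_1,\dots,\beta_N\in[1,2]$ satisfy $\sum_i\beta_i\le M$. There are a closed connected $M$-manifold $X$, a smooth positive probability measure $\nu$ on $X$, and a map $\pi:X\to[0,1]^N$ such that $\pi_\#\nu$ is uniform and $\pi_i\in\Lambda^{\beta_i}$ for all $i$. The map $\pi$ is a smooth submersion on an open set of full measure. If $M\ge2N$, it can be taken smooth everywhere.*

The cases $M=N$ and $M\ge2N$ are elementary. In between, the $M-N$ spare dimensions have to be shared among the features in arbitrary real proportions.

## 6 Main Result on the Existence of Encoders

**Theorem 3.**

1. *If $M\ge2N$, every tame family of probability densities has a smooth perfect encoder $g\in\mathcal G$. For Schwartz densities on $\mathbb R^M$, each derivative of $g$ can be taken bounded.*
2. *If $M<2N$ and $q$ has heavier tails than $p$, then no $g\in\mathcal G$ is admissible for $p,q$.*

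The next theorem gives the exact smoothness available on both sides of the threshold.

**Theorem 4.** *For $\beta_1,\dots,\beta_N\in[1,2]$ the following are equivalent.*

1. *$\beta_1+\dots+\beta_N\le M$.*
2. *Every tame family of probability densities, on any open $\Omega\subseteq\mathbb R^M$, has a perfect encoder with $g_i\in\Lambda^{\beta_i}$ for all $i$ and with rank $N$ almost everywhere.*
3. *Some pair $p,q$, with $q$ having heavier tails than $p$, has an admissible encoder with $g_i\in\Lambda^{\beta_i}$ for all $i$.*

Thus for $M<2N$ the best common exponent is exactly $M/N$, and it is attained. At $M=2N$ it jumps to infinity. The number of domains and the number of moments play no role, but the shape of the latent space does.

**Corollary 1.** *Replace the cube by another $N$-dimensional latent space with its uniform distribution. Smooth perfect encoders exist for all tame families of probability densities*

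- *whenever $M\ge N$, for a sphere or a torus;*
- *if and only if $M\ge N+1$, for a ball;*
- *if and only if $M\ge2N$, for a simplex.*

## 7 Application to Unsupervised Domain Adaptation

The example in [18, Section 7] uses $N=5$ features. Take $p=\mathcal N(0,I_M)$ and $q=\mathcal N(0,2I_M)$. For $5\le M\le9$, no encoder in $\mathcal G$ meets the assumptions of that example. For $M\ge10$, some encoder meets its assumptions on the latent densities with $\epsilon=0$. For $M=7$, a perfect encoder exists with all features in $\Lambda^{7/5}$, and no larger common exponent is possible.

Two consequences concern the design of encoders. First, the smoothness in $\mathcal G$ is used in [18] to ensure that latent densities exist. By Theorem 4, admitting Lipschitz encoders with latent densities removes the obstruction for all $M\ge N$. Second, by Lemma 1, a continuous encoder ending in a sigmoid is not admissible for our pair in any dimension, because it omits the boundary of the cube.

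It remains to check that perfect encoders can retain the labels. Let $l:\Omega\to[0,1]$ be a measurable labeling function. For a measurable rule $\phi:\Omega\to[0,1]$ put

$$
R_p(\phi)=\int\big(\phi(1-l)+(1-\phi)\,l\big)\,p,
$$

which is the usual risk $\int|\phi-l|\,p$ when $\phi$ is binary. If $g$ is perfect, every rule $\phi=f\circ g$ satisfies $\int\phi p=\int\phi q$. This is the only restriction.

**Corollary 2.** *Let $p,q$ be a tame pair of probability densities. Let $\int\phi p=\int\phi q=\theta\in(0,1)$, let $\eta>0$, and put $f_\theta(z)=\mathbb 1\{z_1\le\theta\}$. The perfect encoders of Theorems 3 and 4 can be chosen so that*

$$
|R_p(f_\theta\circ g)-R_p(\phi)|\le\eta,\qquad |R_q(f_\theta\circ g)-R_q(\phi)|\le\eta .
$$

Suppose the latent classifiers include the thresholds $f_\theta$. Then the infimum of $\lambda^*$ over these encoders equals

$$
\inf\Big\{R_p(\phi)+R_q(\phi)\ \Big|\ \int\phi p=\int\phi q\Big\}.
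$$

So maximal entropy and smoothness cost nothing beyond alignment itself. If the labels are deterministic and the class proportions agree, the choice $\phi=l$ makes the whole right-hand side of (1) arbitrarily small.

## 8 Proofs

### 8.1 Proofs of Subsection 5.1 on the Obstruction

*Proof of Lemma 1.* Admissibility gives $\tilde q\le A\tilde p$ almost everywhere for some $A$. The set $B=\{q\le Ap\}$ is compact, so $U=[0,1]^N\setminus g(B)$ is relatively open. If $U$ were nonempty, it would have positive $\tilde p$-mass. Since $q>Ap$ on $g^{-1}(U)$, we would get $\int_U\tilde q>A\int_U\tilde p$, a contradiction. Hence $g(B)=[0,1]^N$.

Choose $x_0$ with $g(x_0)=0$. Every $g_i$ has a minimum at $x_0$, so its gradient vanishes there if $\beta_i>1$. In all cases $0\le g_i(x)\le C|x-x_0|^{\beta_i}$ near $x_0$. For small $r$ we obtain

$$
c\,r^M\le\int_{|x-x_0|\le r}p\ \le\ \|\tilde p\|_\infty\prod_{i=1}^N Cr^{\beta_i},
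$$

with $c>0$. Letting $r\to0$ gives $\sum_i\beta_i\le M$. If $g\in C^1$, the right-hand side can be replaced by $o(r^N)$, which gives $M>N$. ∎

### 8.2 Proofs of Subsection 5.2 on Noisy Encoders and Submersions

We begin with some reductions. Replacing $X$ by its product with a torus, we may assume $\dim X=M$. Choose a Riemannian metric with volume $\nu$. Linear relations among the $p_i$ are inherited by the $T_i$ and by the $G_\#p_i$, so we may assume that the $p_i$ are linearly independent. Put $F=(p_1,\dots,p_K)^{\mathrm T}$ and $T=(T_1,\dots,T_K)^{\mathrm T}$.

By tameness, we may assume that $F$ is smooth on $\mathbb R^M$ and that $\overline\Omega$ lies in the interior of a cube $Q_R=[-R,R]^M$. Outside $\Omega$ we set $\kappa(x,\cdot)=\nu$. We construct $G$ on a neighborhood of $Q_R$, and write $x=(s,y)\in\mathbb R\times\mathbb R^{M-1}$.

The first lemma makes the kernel depend on a single coordinate.

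**Lemma 2.** *There are a smooth function $b$ on $\mathbb R^{M-1}$ and a smooth positive function $k$ on $\mathbb R\times X$, with $\int k(t,\cdot)\,d\nu=1$ for all $t$, such that*

$$
T(\xi)=\int F(s,y)\,k\big(s+b(y),\xi\big)\,ds\,dy .
$$

*Proof.* The matrix $B=\int FF^{\mathrm T}$ is invertible. Fix $\delta>0$ with $2\delta\|F\|_\infty\|B^{-1}\|<\tau$. Smooth $\kappa$ in the output variable by the heat kernel for a short time, and then mollify it in $x$. This gives a smooth kernel density $k_0(x,\xi)\ge\tau$, bounded and Lipschitz in $x$, with $\|T-\int F(x)k_0(x,\cdot)\,dx\|_\infty\le\delta$.

For $j\ge2$, divide $[-R,R]^{M-1}$ into cubes of diameter at most $1/j$, with centers $y_1,y_2,\dots$. Choose a smooth $b_j$ that equals $3Rn$ on a concentric subcube of the $n$-th cube, filling a fraction $1-1/j$ of its volume. Choose a smooth curve $r_j:\mathbb R\to\mathbb R^M$ with $r_j(t)=(t-3Rn,y_n)$ for $|t-3Rn|\le R$. Then $x_j(s,y):=r_j(s+b_j(y))$ converges to $(s,y)$ in measure on $Q_R$. Consequently

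$$
B_j:=\int F(x)F(x_j(x))^{\mathrm T}dx\to B,
$$

and the smooth functions

$$
e_j:=T-\int F(x)\,k_0(x_j(x),\cdot)\,dx
$$

satisfy $\limsup_j\|e_j\|_\infty\le\delta$ and $\int e_j\,d\nu=0$. For large $j$, take $b=b_j$ and

$$
k(t,\xi)=k_0(r_j(t),\xi)+F(r_j(t))^{\mathrm T}B_j^{-1}e_j(\xi).
$$

Then $k\ge\tau/2$ and $\int k(t,\cdot)\,d\nu=1$. The second summand contributes exactly $e_j$ to the integral in the statement. ∎

The shear $(s,y)\mapsto(s+b(y),y)$ is a volume-preserving diffeomorphism. After applying it and enlarging $R$, we may assume

$$
T(\xi)=\int F(s,y)\,k(s,\xi)\,ds\,dy. \tag{2}
$$

Next we construct approximate solutions by winding rapidly in the direction $s$. Given numbers $L_j\ge1$, write

$$
\varphi^{j}(t,y)=\varphi(t/L_j,y),\qquad Q_r^j=\{(t,y)\mid(t/L_j,y)\in Q_r\}.
$$

For a local diffeomorphism $\Gamma_j$ from a neighborhood of $Q^j_{R+2}$ to $X$, let $\mathcal J_j>0$ be its Jacobian with respect to $\nu$. For smooth $a$ supported in $Q^j_{R+1}$ put

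$$
S_ja(\xi)=\frac1{L_j}\sum_{x\in\Gamma_j^{-1}(\xi)}a(x).
$$

This smooth function is the $\nu$-density of $(\Gamma_j)_\#(a\mathcal J_j/L_j)$. If $\tilde V$ denotes the lift under $\Gamma_j$ of a vector field $V$ on $X$, then

$$
V(S_ja)=S_j(\tilde Va). \tag{3}
$$

**Lemma 3.** *The numbers $L_j$ and local diffeomorphisms $\Gamma_j$ can be chosen with the following properties.*

- (a) *The derivatives of $\Gamma_j$ of each order, and the inverse of $D\Gamma_j$, are bounded on $Q^j_{R+2}$ uniformly in $j$.*
- (b) *$\|S_ja\|_{C^n}\le C_n\|a\|_{C^n}$ for all $n$, uniformly in $j$.*
- (c) *For every smooth $\varphi$ supported in $Q_R$,*

$$
S_j(\varphi^j/\mathcal J_j)\ \to\ \int\varphi(s,y)\,k(s,\cdot)\,ds\,dy\quad\text{in }C^\infty(X).
$$

*Proof.* Modify $k$ for $s<-R$ so that $k(s,\cdot)=1$ for $s\le-R-1$. Following Moser [11], let $\Theta_s$ be the flow of the time-dependent field $-k^{-1}\nabla\Delta^{-1}\partial_sk$ on $X$, started at time $-R-1$. The continuity equation gives $(\Theta_s)_\#\nu=k(s,\cdot)\nu$.

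Let $\mathcal O$ be a connected component of the orthonormal frame bundle of $X$, and let $\mathsf m$ be its normalized Liouville measure. We view a frame $u$ as an isometry from $\mathbb R^M$ to a tangent space. Fix $v\in\mathbb R^M$ and let $u$ have law $\mathsf m$. Then $uv$ has the Liouville distribution on the sphere bundle of radius $|v|$. This distribution is invariant under the geodesic flow, so $\exp(uv)$ has law $\nu$.

Define

$$
\iota(t,y)=\rho\,(e^{y_1}\cos t,\ e^{y_1}\sin t,\ y_2,\dots,y_{M-1}),\qquad
H(s,u,t,y)=\Theta_s\big(\exp(u\,\iota(t,y))\big).
$$

Here $\rho>0$ is so small that $|\iota|$ is less than the injectivity radius when $\|y\|_\infty\le R+3$. For such $y$ and fixed $(s,u)$, the map $H$ is a local diffeomorphism in $(t,y)$, and it is $2\pi$-periodic in $t$. For fixed $(s,t,y)$, it sends $\mathsf m$ to $k(s,\cdot)\nu$.

Since $\mathcal O$ is connected, there are smooth $1$-periodic curves $\bar c_j$ in $\mathcal O$ whose occupation measures converge weakly to $\mathsf m$. Indeed, approximate $\mathsf m$ by finitely supported measures, and let the curve rest at each atom for nearly the prescribed time. Put $c_j(s)=\bar c_j(js)$. For continuous $\psi$, uniform continuity gives

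$$
\int_{-R}^R\psi(s,c_j(s))\,ds\ \to\ \int_{-R}^R\int\psi(s,u)\,d\mathsf m(u)\,ds. \tag{4}
$$

Fix an embedding of $\mathcal O$ in a Euclidean space. Choose $L_j\ge j$ so large that the first $j$ derivatives of $t\mapsto c_j(t/L_j)$ are bounded by $1/j$, and set

$$
\Gamma_j(t,y)=H\big(t/L_j,\ c_j(t/L_j),\ t,\ y\big).
$$

Then $D\Gamma_j=D_{(t,y)}H+O(1/j)$. Compactness and periodicity give (a), after finitely many $j$ are discarded.

By (a) and the inverse function theorem, $\Gamma_j$ is injective on all balls of a fixed radius centered in $Q^j_{R+1}$. Hence each fiber meets $Q_{R+1}^j$ in at most $CL_j$ points. This proves (b) for $n=0$, and (3) gives the other cases.

For (c), test against $\psi\in C(X)$:

$$
\int\psi\,S_j(\varphi^j/\mathcal J_j)\,d\nu=\int\psi\big(H(s,c_j(s),L_js,y)\big)\,\varphi(s,y)\,ds\,dy .
$$

Substitute $s+\theta/L_j$ for $s$ and average over $\theta\in[0,2\pi]$. The substitution moves $(s,c_j(s))$ by $O(1/j)$. By periodicity, the integral therefore equals

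$$
\frac1{2\pi}\int_0^{2\pi}\!\!\int\psi\big(H(s,c_j(s),\theta,y)\big)\,\varphi(s,y)\,ds\,dy\,d\theta+o(1).
$$

By (4), this converges to $\int\varphi(s,y)\int\psi\,k(s,\cdot)\,d\nu\,ds\,dy$. So the convergence in (c) holds weakly. The sequence is bounded in every $C^n$ by (a) and (b), and the Arzelà–Ascoli theorem finishes the proof. ∎

The remaining error can be removed exactly, by sliding the different preimages of a point by different amounts.

*Proof of Theorem 1.* Choose divergence-free vector fields $V_1,\dots,V_D$ that span every tangent space of $X$. They exist by compactness. In a chart where $\nu=\varrho\,d\xi$, the fields $\varrho^{-1}(\partial_{n'}\psi\,\partial_n-\partial_n\psi\,\partial_{n'})$ with compactly supported $\psi$ are divergence-free, and they realize every tangent vector.

Choose nonnegative smooth functions $\chi_1,\dots,\chi_D$, with pairwise disjoint supports in $Q_R$, such that each matrix $\int\chi_\alpha FF^{\mathrm T}$ is positive definite. To do so, take $K$ points at which the values of $F$ form a basis. Then place bump functions at $D$ disjoint small perturbations of this $K$-tuple.

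We now suppress the index $j$ where possible. All bounds below are uniform in $j$, and all limits refer to $j\to\infty$. Put

$$
a=F^j/\mathcal J,\qquad b_\alpha=(\chi_\alpha F)^j .
$$

*Step 1: the error is a small divergence.* By (2) and Lemma 3(c), the error $e=T-Sa$ tends to $0$ in $C^\infty$. It has mean zero. Expand each component of $\nabla\Delta^{-1}e$ in the fields $V_\alpha$, using a fixed smooth right inverse of the surjection $X\times\mathbb R^D\to TX$. Taking divergences gives

$$
e=\sum_\alpha V_\alpha w_\alpha,\qquad w_\alpha\in C^\infty(X,\mathbb R^K),\qquad\|w_\alpha\|_{C^1}\to0. \tag{5}
$$

*Step 2: a pointwise equation.* Let $\Phi_\alpha^t$ be the flow of the lift $\tilde V_\alpha$. By Lemma 3(a), it is defined on $Q_{R+1}^j$ for $|t|\le t_0$, with $t_0$ independent of $j$ and with bounded derivatives. It preserves $\mathcal J\,dx$. For $v$ in a small fixed ball of $\mathbb R^K$, put

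$$
I_\alpha(x,v)=\int_0^{b_\alpha(x)\cdot v}a(\Phi_\alpha^tx)\,dt,\qquad
\mathcal I_\alpha(\xi,v)=S\big(I_\alpha(\cdot,v)\big)(\xi).
$$

By Lemma 3(b), $\mathcal I_\alpha$ is bounded in $C^2$. Moreover $\mathcal I_\alpha(\xi,0)=0$, and by Lemma 3(c)

$$
\partial_v\mathcal I_\alpha(\xi,0)=S(a\,b_\alpha^{\mathrm T})(\xi)\ \to\ \int\chi_\alpha FF^{\mathrm T}(s,y)\,k(s,\xi)\,ds\,dy
$$

uniformly in $\xi$. The limit is uniformly positive definite.

For large $j$, the inverse function theorem thus gives a unique solution $v_\alpha(\xi)$, in a smaller fixed ball, of

$$
\mathcal I_\alpha(\xi,v_\alpha(\xi))=w_\alpha(\xi). \tag{6}
$$

It is smooth in $\xi$ and satisfies $|v_\alpha|\le C|w_\alpha|$. Differentiating (6) and using $\partial_\xi\mathcal I_\alpha(\xi,v)=O(|v|)$ shows that $\|v_\alpha\|_{C^1}\to0$.

*Step 3: the correction.* Put $\sigma_\alpha=b_\alpha\cdot(v_\alpha\circ\Gamma)$. These functions have disjoint supports in $Q_R^j$ and tend to $0$ in $C^1$. Define $\Psi(x)=\Phi_\alpha^{\sigma_\alpha(x)}(x)$ on the support of $\sigma_\alpha$, and $\Psi(x)=x$ elsewhere. Then $\Psi-\mathrm{id}$ is smooth, supported in $Q_R^j$, and tends to $0$ in $C^1$. For large $j$, the map $\Psi$ is therefore a diffeomorphism of $\mathbb R^M$ preserving $Q_R^j$.

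On the support of $\sigma_\alpha$ we have $D\Psi=D\Phi_\alpha^{t}\,(\mathrm{Id}+\tilde V_\alpha\otimes d\sigma_\alpha)$ with $t=\sigma_\alpha(x)$. So the Jacobian of $\Psi$ with respect to $\mathcal J\,dx$ is $1+\tilde V_\alpha\sigma_\alpha$. Hence $\Psi^{-1}$ sends $a\mathcal J\,dx$ to $a'\mathcal J\,dx$, where

$$
a'=(a\circ\Psi)\Big(1+\sum_\alpha\tilde V_\alpha\sigma_\alpha\Big).
$$

Let $A_\alpha(x)=\int_0^{\sigma_\alpha(x)}a(\Phi_\alpha^tx)\,dt$. Differentiation along the flow gives

$$
\tilde V_\alpha A_\alpha=(a\circ\Psi)(1+\tilde V_\alpha\sigma_\alpha)-a
$$

on the support of $\sigma_\alpha$, and $\tilde V_\alpha A_\alpha=0$ elsewhere. Thus $a'=a+\sum_\alpha\tilde V_\alpha A_\alpha$.

Since $v_\alpha\circ\Gamma$ is constant on the fibers of $\Gamma$, equation (6) says that $SA_\alpha=w_\alpha$. By (3) and (5),

$$
Sa'=Sa+\sum_\alpha V_\alpha w_\alpha=T.
$$

Finally, $(s,y)\mapsto(Ls,y)$ sends $F$ to $a\mathcal J/L$. So $G(s,y)=\Gamma(\Psi^{-1}(Ls,y))$ is a local diffeomorphism near $Q_R$ with $G_\#F=T\nu$. ∎

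### 8.3 Proofs of Subsection 5.3 on Maps onto the Cube

Assume for now that $d:=M-N\ge1$. We first straighten the corners of the cube in a way that respects volume and a weighted scaling.

For nonempty $I\subseteq\{1,\dots,N\}$, put

$$
\beta_I=\sum_{i\in I}\beta_i,\qquad \gamma_I=\frac{\beta_I}{|I|+d}.
$$

Since $\sum_{i\in I}(\beta_i-1)\le\sum_{i=1}^N(\beta_i-1)\le d$, we have

$$
\gamma_I\le1. \tag{7}
$$

We compare two spaces.

- The orthant $C_I=[0,\infty)^I$ carries Lebesgue measure and the dilations $z\mapsto(\lambda^{\beta_i}z_i)_{i\in I}$.
- The half-space $\mathbb H_I=\mathbb R^{|I|-1}\times[0,\infty)$ carries the measure $\mu_I=dx\,d(s^{(d+1)/2})$ and the dilations $(x,s)\mapsto(\lambda^{\gamma_I}x,\lambda^{2\gamma_I}s)$.

Both measures scale by the factor $\lambda^{\beta_I}$. For $I=\emptyset$, both spaces are a point.

**Lemma 4.** *There are measure-preserving homeomorphisms $\psi_I:C_I\to\mathbb H_I$ that commute with the dilations and have the following property. For $J\subsetneq I$, the restriction of $\psi_I$ to $U_J=C_J\times(0,\infty)^{I\setminus J}$, read in the chart $\psi_J\times\mathrm{id}$, is a diffeomorphism onto an open subset of $\mathbb H_I$.*

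*Proof.* We use induction on $n=|I|$. For $n=1$, take $s=z^{2/(d+1)}$.

Let $n\ge2$. The sets $U_J$ with $J\subsetneq I$ cover $C_I\setminus\{0\}$, and $U_J\cap U_{J'}=U_{J\cap J'}$. By induction, the charts $\psi_J\times\mathrm{id}$ are smoothly compatible. They make $C_I\setminus\{0\}$ a smooth manifold with boundary, on which the dilations act smoothly.

The quotient $B$ by the dilations is a compact smooth manifold with boundary. Its charts are given by the slices $\{z_i=1\}\cong\mathbb H_{I\setminus\{i\}}$.

*Claim: $B$ is diffeomorphic to a closed disc.* Put $\zeta_i=z_i^{1/\beta_i}$. These coordinates identify $B$ homeomorphically with the simplex $\sum\zeta_i=1$, and diffeomorphically in the interior. The function

$$
\Pi=\frac{\prod_{i\in I}\zeta_i}{\big(\sum_{i\in I}\zeta_i\big)^n}
$$

is continuous on $B$ and vanishes exactly on $\partial B$. In the interior it is smooth and has a single critical point, a nondegenerate maximum.

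Let $b\ge0$ be a smooth function on $B$ that vanishes exactly on $\partial B$, with $db\ne0$ there. We regard $b$ and $\Pi$ also as functions on $C_I\setminus\{0\}$. Let $z^0\ne0$ be a boundary point, and put

$$
J=\{i\mid z_i^0=0\},\qquad E=\sum_{i\in J}\beta_iz_i\partial_i .
$$

In the chart $\psi_J\times\mathrm{id}$, the point $z^0$ has $(x,s)=(0,0)$, the field $E$ equals $\gamma_J(x\cdot\partial_x+2s\partial_s)$, and $b/s$ is smooth and positive. As interior points tend to $z^0$, we therefore have

$$
E\log b\to2\gamma_J>0,\qquad
E\log\Pi=|J|-n\,\frac{\sum_{i\in J}\zeta_i}{\sum_{i\in I}\zeta_i}\to|J|>0 .
$$

By compactness of $\partial B$, there is a small $\delta>0$ such that no nontrivial nonnegative combination of $db$ and $d\Pi$ vanishes on $\{0<b\le\delta\}$.

Choose smooth nondecreasing functions $\eta_1,\eta_2$ as follows. We require $\eta_1(0)=0$, $\eta_1'>0$ on $[0,\delta)$, and $\eta_1'=0$ on $[\delta,\infty)$. We require $\eta_2=0$ near $0$, and $\eta_2'>0$ on $[\min_{b\ge\delta}\Pi,\infty)$.

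Then $W=\eta_1(b)+\eta_2(\Pi)$ is smooth on $B$ and vanishes exactly on $\partial B$. It has no critical point in $\{b\le\delta\}$. On $\{b>\delta\}$ it has just one, the nondegenerate maximum of $\Pi$. By the Morse lemma, a small superlevel set of $W$ is a disc. The gradient flow identifies this set with $B$ [10, Lemma 2.2 and Theorem 3.1]. The claim follows.

Local slices can be glued by a partition of unity, so $C_I\setminus\{0\}$ is equivariantly diffeomorphic to $B\times(0,\infty)$. The same is true of $\mathbb H_I\setminus\{0\}$, because the slice $\{|x|^2+s=1\}$ is a closed disc of dimension $n-1$. We obtain an equivariant diffeomorphism

$$
C_I\setminus\{0\}\to\mathbb H_I\setminus\{0\}.
$$

It remains to correct the measure. In each chart, Lebesgue measure is $s^{(d-1)/2}$ times a smooth positive density. A diffeomorphism of manifolds with boundary multiplies $s$ by a smooth positive factor. Hence the image of Lebesgue measure is $\varrho\,\mu_I$ with $\varrho$ smooth and positive. As both measures scale alike, $\varrho$ is invariant under dilations.

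Now dilate each point of $\mathbb H_I\setminus\{0\}$ with the parameter $\lambda=\varrho^{1/\beta_I}$. This is an equivariant diffeomorphism. In polar coordinates $\mu_I$ is a product of $d(\lambda^{\beta_I})$ and a measure on the slice, so this map sends $\varrho\mu_I$ to $\mu_I$. The composition, extended by $0\mapsto0$, is the required $\psi_I$. ∎

*Proof of Theorem 2.* If $M\ge2N$, take $X=(S^2)^N\times\mathbb T^{M-2N}$ with the uniform measure. Let $\pi_i$ be the height on the $i$-th sphere, rescaled to $[0,1]$. It is uniformly distributed by Archimedes' theorem.

If $M=N$, all $\beta_i$ equal $1$. Take $X=(\mathbb R/\mathbb Z)^N$ and $\pi_i(\theta)=|2\theta_i-1|$ for $\theta_i\in[0,1]$.

In the remaining cases $d\ge1$. Let $X$ be the quotient of $[0,1]^N\times S^d$ in which the sphere over each boundary point of the cube is collapsed to a point. It is compact, connected and Hausdorff. Let $\nu$ be the image of the uniform product measure, and let $\pi$ be the projection to the cube. Then $\pi_\#\nu$ is uniform.

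*Smooth structure.* For a vertex $v$ and $\|z-v\|_\infty<1$, put $(x,s)=\psi_{\{1,\dots,N\}}\big((|z_i-v_i|)_i\big)$. These charts cover the cube. Suppose two distinct vertices agree exactly in the coordinates $J$. On the overlap, both charts are compatible with the one obtained from $\psi_J\times\mathrm{id}$, by Lemma 4. So the transitions are diffeomorphisms of manifolds with boundary. Such a transition has the form

$$
(x,s)\mapsto\big(x'(x,s),\ s\,c(x,s)\big)\qquad\text{with $c$ smooth and positive}.
$$

On $X$ use the charts $(z,\omega)\mapsto(x,w)=(x,\sqrt s\,\omega)\in\mathbb R^{N-1}\times\mathbb R^{d+1}$. Their transitions

$$
(x,w)\mapsto\Big(x'(x,|w|^2),\ \sqrt{c(x,|w|^2)}\;w\Big) \tag{8}
$$

are smooth. Thus $X$ is a closed manifold of dimension $N+d=M$. Since $s^{(d+1)/2}=|w|^{d+1}$, the measure $\nu$ is a constant multiple of $dx\,dw$ in each chart. Over the open cube, $\pi$ is a smooth submersion.

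*Regularity of $\pi$.* For $i\in I$, define

$$
Z_{I,i}(x,w)=\big(\psi_I^{-1}(x,|w|^2)\big)_i\qquad\text{on }\mathbb R^{|I|+d}.
$$

In the above charts, $\pi_i$ equals $Z_{I,i}$ or $1-Z_{I,i}$ with $I=\{1,\dots,N\}$. We prove $Z_{I,i}\in\Lambda^{\beta_i}$ by induction on $|I|$.

Near a point other than the origin, Lemma 4 and (8) show that $Z_{I,i}$ is either smooth, or the composition of a smooth map with $Z_{J,i}$ for some $J\subsetneq I$. So it belongs to $\Lambda^{\beta_i}$ away from the origin. It is also positively homogeneous of degree $\beta_i/\gamma_I$, which is at least $\beta_i$ by (7).

If $\beta_i=1$, put $u=Z_{I,i}$ and $\alpha=1$. Otherwise put $u=\nabla Z_{I,i}$ and $\alpha=\beta_i-1$; the gradient exists and vanishes at the origin. In both cases $u$ is homogeneous of degree at least $\alpha$, and locally $\alpha$-Hölder away from the origin.

Let $|\xi'|\le|\xi|\le1$. If $|\xi-\xi'|\le|\xi|/2$, rescaling to $|\xi|=1$ gives $|u(\xi)-u(\xi')|\le C|\xi-\xi'|^\alpha$. Otherwise the same bound follows from $|u(\xi)|+|u(\xi')|\le C|\xi|^\alpha$. Hence $Z_{I,i}\in\Lambda^{\beta_i}$. ∎

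### 8.4 Proofs of Section 6 on the Existence of Encoders

*Proof of Theorems 3 and 4.* Take $X,\nu,\pi$ from Theorem 2. Apply Theorem 1 with $\kappa(x,\cdot)=\nu$, and put $g=\pi\circ G$. This encoder is perfect and has the smoothness of $\pi$. It has rank $N$ almost everywhere, because preimages of null sets under a submersion are null.

For Schwartz densities and smooth $\pi$, the map $g$ is the coordinatewise $\arctan$ followed by a map that is smooth near a compact cube. So each of its derivatives is bounded. This proves Theorem 3(1) and the implication $1\Rightarrow2$ of Theorem 4.

The implication $2\Rightarrow3$ follows by taking $\mathcal N(0,I)$ and $\mathcal N(0,2I)$, and $3\Rightarrow1$ is Lemma 1.

For Theorem 3(2), let $g\in\mathcal G$ be admissible. Since $g\in C^1$, Lemma 1 gives $M>N$. The definition of $\mathcal G$ then forces $g\in C^2$, and Lemma 1 with all $\beta_i=2$ gives $M\ge2N$. ∎

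*Proof of Corollary 1.* For the sphere and the torus, apply Theorem 1. For the ball, compose with the projection of $S^{N+1}$ onto its first $N$ coordinates. For the simplex, compose with the map

$$
\mathbb{CP}^N\to\Big\{z\ge0,\ \sum_i z_i\le1\Big\},\qquad[w]\mapsto\big(|w_i|^2/|w|^2\big)_{i=1}^N .
$$

Both maps send the invariant probability measure to the uniform one.

For necessity, take the two Gaussians above. The first paragraph of the proof of Lemma 1 applies to any convex body, so $g$ is onto. For the simplex, the rest of that proof applies unchanged. For the ball with $M=N$, choose $x_0$ such that $g(x_0)$ is a boundary point. Then $Dg(x_0)$ is singular, by the inverse function theorem. So the ball of radius $r$ about $x_0$, which has $p$-mass at least $cr^N$, is mapped into a set of volume $o(r^N)$. This contradicts $\tilde p$ being bounded. ∎

### 8.5 Proofs of Section 7 on Labels

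*Proof of Corollary 2.* Fix $\eta'>0$. Choose a smooth $\sigma:[0,1]\to(0,1)$ with $\int\sigma=\theta$ and $\int|\sigma-\mathbb 1_{[0,\theta]}|\le\eta'$. Define

$$
k(x,z)=\phi(x)\,\frac{\sigma(z_1)}{\theta}+(1-\phi(x))\,\frac{1-\sigma(z_1)}{1-\theta}.
$$

This is a probability density in $z$, bounded below by a positive constant. It satisfies $\int p(x)k(x,z)\,dx=\int q(x)k(x,z)\,dx=1$ and

$$
\Big|\int f_\theta(z)\,k(x,z)\,dz-\phi(x)\Big|\le\frac{\eta'}{\theta(1-\theta)}. \tag{9}
$$

Choose $p',q'\in C_c^\infty(\Omega)$ within $L^1$-distance $\eta'$ of $(1-2l)p$ and $(1-2l)q$, respectively.

We want to apply Theorem 1 to the tame family $p,q,p',q'$ with the kernel $k(x,\pi(\xi))\,\nu(d\xi)$. The outputs for $p,q$ equal $1$. The outputs for $p',q'$ have the form $c_0+c_1\sigma(\pi_1(\xi))$, so they are smooth whenever $\sigma\circ\pi_1$ is smooth on $X$.

To ensure this, modify the kernel by replacing $\sigma\circ\pi_1$ with a smooth function $\hat\sigma:X\to(0,1)$ such that $\int\hat\sigma\,d\nu=\theta$ and $\int|\hat\sigma-f_\theta\circ\pi|\,d\nu\le\eta'$. Such a function is obtained from $f_\theta\circ\pi$ by running the heat flow for a short time. Call the resulting kernel density $\hat k(x,\xi)$. It is still bounded below, its outputs for $p,q$ still equal $1$, and (9) holds with $\int(f_\theta\circ\pi)\,\hat k(x,\cdot)\,d\nu$ in place of the integral.

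Theorem 1 now gives $G$, and $g=\pi\circ G$ is perfect for $p,q$. Moreover

$$
\int(f_\theta\circ g)\,p'=\int p'(x)\int(f_\theta\circ\pi)\,\hat k(x,\cdot)\,d\nu\,dx .
$$

Since $R_p(\phi)=\int lp+\int\phi\,(1-2l)p$, it follows that

$$
|R_p(f_\theta\circ g)-R_p(\phi)|\le\eta'+\Big|\int(f_\theta\circ g-\phi)\,p'\Big|\le\eta'+\frac{(1+\eta')\,\eta'}{\theta(1-\theta)} .
$$

The same estimate holds for $q$, and we take $\eta'$ small. In the formula for the infimum of $\lambda^*$, rules with $\theta\in\{0,1\}$ are covered by first mixing them with a small multiple of the constant rule $1/2$. ∎

## 9 Conclusion and Future Work

We determined when the encoder presupposed by moment-based generalization bounds is guaranteed to exist. For tame densities, features with exponents $\beta_i\in[1,2]$ can be made exactly uniform in all domains if $\sum_i\beta_i\le M$. Otherwise even bounded latent log-densities can be out of reach. For the class $\mathcal G$, the dividing line is $M=2N$.

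Our results concern population distributions. The construction uses the input densities and gives no useful bound on the size of the derivatives of $g$, so it does not show that such encoders can be learned from samples. It would be interesting to know how the least Lipschitz constant of a perfect encoder grows with the number of domains. We also leave open which pairs with comparable tails have an admissible encoder in $\mathcal G$ when $M<2N$.
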